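# Deterministic Spanning Forests and Minimum Cuts in Weighted Graphs Need Ω(n log n / log r) CUT Queries in r Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic algorithms that access an unknown undirected graph with arbitrary non-negative real weights through CUT queries asked in $r\ge 2$ adaptive rounds. We prove that finding a spanning forest takes $\Omega(n\log n/\log r)$ queries. We give an algorithm, with unrestricted computation, that matches this bound when $\log^4 n\le r\le n^{1/\log\log n}$. By a second argument, the same lower bound holds for approximating the minimum cut value within any constant factor, even with arbitrary linear measurements of the weights. Thus both problems need $\omega(n)$ deterministic queries in $n^{o(1)}$ rounds. The bounds do not exclude linear-query algorithms that use polynomially many rounds.

**Keywords:** Query Lower Bounds, Weighted Spanning Forest, Minimum Cut, Adaptivity.

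## 1. Introduction

Suppose we know the $n$ vertices of an undirected graph $G=(V,E,w)$, while its edges and their positive real weights are hidden. A CUT query names a set $S\subseteq V$ and returns the total weight of the edges leaving $S$. How many queries are needed to find a spanning forest, or the value of a minimum cut?

Binary search finds a spanning forest deterministically with $O(n\log n)$ queries. With randomization, Chakrabarty and Liao (2023) lowered this to $O(n\log\log n(\log\log\log n)^2)$. They asked whether $O(n)$ queries suffice, perhaps even deterministically, and whether they suffice for minimum cuts. They also pointed out the value of a negative answer. Cut functions are symmetric and submodular, and superlinear lower bounds for minimizing such functions seemed to require a new technique.

Liao and Chakrabarty (2024) then found a randomized spanning forest algorithm with $O(n)$ expected queries. Chakrabarty and Liao (2026) remark that their connectivity algorithm, which is built on it, can run in polylogarithmically many *rounds*. A round is a batch of queries that depends only on the answers to earlier batches.

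We show that deterministic algorithms cannot find a spanning forest with $O(n)$ queries unless they use polynomially many rounds. This holds even for SUM queries, which return the total weight of an arbitrary set of vertex pairs and so include CUT queries.

**Theorem 1** *Let $r\ge2$. Every deterministic $r$-round algorithm that finds a spanning forest in all $n$-vertex graphs with non-negative real weights makes, on some input, at least*
$$\left\lfloor \frac n2\right\rfloor\cdot\frac{\log (n/8)}{\log (8r)}$$
*SUM queries. In particular, this bound holds for CUT queries.*

This is the correct dependence on $r$ over a wide range.

**Theorem 2** *Let $n$ be sufficiently large and $\log^4 n\le r\le n$. With unrestricted computation, a spanning forest of a graph with non-negative real weights can be found deterministically in $r$ rounds using either*

1. *$O(n\log n/\log r+n\log\log n)$ CUT queries, or*
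2. *$O(n\log n/\log r)$ SUM queries.*

The deterministic complexity is therefore $\Theta(n\log n/\log r)$ for CUT queries when $\log^4n\le r\le n^{1/\log\log n}$, and for SUM queries when $\log^4 n\le r\le n$. For example, $\log^4 n$ rounds give $\Theta(n\log n/\log\log n)$, and no larger constant power of $\log n$ does better.

The proof of Theorem 1 uses the requirement to output edges. Our third result applies to algorithms that only output a number. Let $\lambda(G)$ be the minimum cut value of $G$.

**Theorem 3** *Let $r\ge1$ and $\alpha\ge1$. Every deterministic $r$-round algorithm that returns a number in $[\lambda(G),\alpha\lambda(G)]$ for all $n$-vertex graphs with non-negative real weights makes*
$$\Omega\!\left(\frac{n\log n}{\alpha\log(2\alpha r)}\right)$$
*queries on some input. This holds even if a query may ask for any real linear combination of the weights.*

In particular, deterministic symmetric submodular minimization in $n^{o(1)}$ rounds takes $\omega(n)$ evaluations already for graph cut functions.

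These results fall short of a superlinear bound for fully adaptive algorithms, and they do not cover the problem of only deciding connectivity. The hard instances for Theorem 1 have exponentially spread weights.

### 1.1. Technical Overview

**Spanning forests.** View a bipartite graph as a matrix with $n/2$ rows and $n/2$ columns. A spanning forest contains a positive entry of every nonzero row. Finding such an entry in one row takes $\Omega(\log n)$ deterministic queries, but these costs need not add up, because one answer of zero rules out candidates in all rows at once. We show that with few rounds this sharing saves only a factor $O(\log r)$.

The adversary puts row $i$ at scale $\varepsilon^i$ for a tiny $\varepsilon$. Gaussian elimination assigns each dimension of the query span to the first row in which it is visible. A small perturbation of that row can then hide whatever happens in the later rows.

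In each row the adversary keeps many disjoint sets of columns, called *bundles*. Each bundle could be the entire support of the row, and each has room for such perturbations. In a new round, one of two things happens.

1. The queries reaching the row add no dimension once a $1/r$ fraction of its bundles is discarded. Over $r$ rounds these discards cost only a constant factor.
2. The row takes on a new dimension. By uniting bundles in fours, it keeps a $1/(8r)$ fraction of their number.

A row is therefore left with a single bundle only after it has been assigned $\Omega(\log n/\log r)$ dimensions.

**The algorithm.** The matching algorithm exploits shared zero answers. It splits the candidate neighbors into $r^{\Theta(1)}$ parts and scans the parts in order. Coin weighing finds the vertices with an edge into the current part, and these vertices leave the scan. Each vertex pays $O(1)$ queries to shrink its candidate set by a factor $r^{\Theta(1)}$.

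**Minimum cuts.** Here we pass through communication complexity. Sending an exact cut value usually costs at least $\log n$ bits, which turns an $\Omega(n\log n)$ communication bound into a linear query bound.

We avoid this loss by letting each player alter their input. In every round a player mixes an $O(1/r)$ fraction of another input into their own, choosing one that is consistent with all earlier answers. Those answers remain exactly correct. A volume argument shows that the next $k$ answers can be steered into a common list of $O(r)^k$ possibilities. A query thus costs $O(\log r)$ bits, whatever its coefficients. We then encode set disjointness in a minimum cut problem that tolerates the mixing.

### 1.2. Related Works

The $O(n\log n)$ spanning forest algorithm appears in Harvey (2008). For unweighted graphs, Apers et al. (2022) gave a randomized $O(n)$ algorithm, and Liao and Chakrabarty (2024) gave a deterministic $O(n\log n/\log\log n)$ algorithm. Auza and Lee (2021) proved an $\Omega(n)$ lower bound for zero-error connectivity algorithms with linear queries.

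The work closest to Theorem 1 is Assadi et al. (2021). They show that finding a positive entry of one non-negative vector of length $N$ deterministically in $r$ rounds takes $N^{1/r}-1$ linear queries in some round. For spanning forests they give a deterministic $O(r)$-round algorithm with $\tilde O(n^{1+1/r})$ queries, and an $\tilde\Omega(n^{1+1/r})$ lower bound for the weaker OR queries. Theorem 1 is a direct sum theorem for their single-vector problem, in the regime of many rounds.

For weighted minimum cut, Mukhopadhyay and Nanongkai (2020) gave a randomized $\tilde O(n)$ algorithm and Lee (2026) gave a deterministic $\tilde O(n^{3/2})$ algorithm. Kenneth-Mordoch and Krauthgamer (2025) study randomized algorithms with few rounds. Without a round limit, the cut dimension method of Graur et al. (2020) and its extension by Lee et al. (2021) give deterministic lower bounds of up to $2n-2$. Chakrabarty et al. (2022) proved a deterministic $\Omega(n\log n)$ bound for general submodular functions. We know of no earlier superlinear CUT query lower bound for either of our problems when $\log n$ rounds are allowed.

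Several ingredients are borrowed. Our bundles resemble the partitions of Tverberg (1966) and their full-dimensional variant due to Reay (1968). The averaging step in Lemma 7 is from Stein (1956), and Lemma 11 uses the rank method of Mehlhorn and Schmidt (1982). Harvey (2008) already derived cut query bounds from communication complexity. Removing a vertex from a scan at its first success is also central to Liao and Chakrabarty (2024).

### 1.3. Notations and Observations

An edge is a pair of positive weight. A spanning forest is an acyclic set of edges with the same connected components as $G$. For disjoint $A,B\subseteq V$, let $\mathsf{CROSS}(A,B)$ be the total weight between $A$ and $B$. We use the following standard fact.

**Proposition 4** *A CROSS query can be replaced by three CUT queries in the same round.*

**Proof** We have $2\,\mathsf{CROSS}(A,B)=\mathsf{CUT}(A)+\mathsf{CUT}(B)-\mathsf{CUT}(A\cup B)$. ■

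The *support* of a vector is its set of nonzero coordinates. We write $g|_S$ for the restriction of a vector to $S$, and $L|_S=\{g|_S:g\in L\}$. Vectors are extended by zeros when needed. Two vectors $x,y$ *agree on* a subspace $L$ if $\langle g,x\rangle=\langle g,y\rangle$ for all $g\in L$.

Rounds may be empty. Logarithms have base two.

## 2. Subroutines

We collect one tool for each theorem. The first describes the adversary's moves within a single row.

**Definition 5** *Let $S$ be a finite nonempty set and $L$ a subspace of $\mathbb R^S$. A **bundle system** of size $M$ for $L$ is a partition of $S$ into $M$ nonempty bundles, together with a non-negative vector $x^B$ of support exactly $B$ for each bundle $B$, such that*

*(i) all the vectors $x^B$ agree on $L$, and*

*(ii) for every bundle $B$, no nonzero $g\in L$ vanishes on all of $B$.*

*A bundle system on $S'\subseteq S$ is **derived** from this one if its bundles are unions of old bundles and its vectors agree with the old vectors on $L$.*

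Condition (i) makes the bundles indistinguishable to $L$. Condition (ii) lets each bundle realize any small change in the values measured by $L$.

**Lemma 6 (Rebundle)** *Let $r\ge2$, let $L\subseteq L^+\subseteq\mathbb R^S$ be subspaces, and suppose $L$ has a bundle system of size $M$. Then there are $S'\subseteq S$ and a derived bundle system for $L'=L^+|_{S'}$ of size at least*
$$\left(1-\frac1r\right)\frac{M}{(8r)^{\dim L'-\dim L}}.$$

**Proof** We use induction on $\dim L^+-\dim L$. Call a bundle $B$ *closed* if $L^+|_B=L|_B$. For a closed bundle, (ii) gives a unique linear map $\phi_B:L^+\to L$ with $g|_B=\phi_B(g)|_B$ for all $g\in L^+$. Call two bundles *alike* if both are closed and have the same map.

*Case 1: at least $(1-1/r)M$ bundles are closed with one common map $\phi$.* Keep these bundles and their vectors, and let $S'$ be their union. Every $g\in L^+$ equals $\phi(g)$ on $S'$. Hence $L'=L|_{S'}$, and (ii) gives $\dim L'=\dim L$. Conditions (i) and (ii) are inherited.

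This case includes the base case $L^+=L$. In the remaining cases, therefore, $L^+\neq L$.

*Case 2: Case 1 fails and $M<8r$.* Take $S'=S$ as the only bundle, with the average of the old vectors. Since $\dim L'>\dim L$, size one meets the bound.

*Case 3: Case 1 fails and $M\ge 8r$.* Form a maximal collection of disjoint pairs of bundles that are not alike. The unpaired bundles are pairwise alike, or there is at most one of them. In either event they number at most $(1-1/r)M$. So there are $p\ge M/(2r)\ge4$ pairs.

Let $P=B\cup B'$ be the union of a pair. The subspace $\{g\in L^+:g|_P\in L|_P\}$ is proper, since otherwise $B$ and $B'$ would be alike. Finitely many proper subspaces cannot cover a real vector space. We can thus choose $z\in L^+$ with
$$z|_P\notin L|_P\qquad\text{for every pair }P.$$
Put $L_1=L+\mathbb Rz$. By this choice and (ii), no nonzero element of $L_1$ vanishes on any $P$.

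For each $P$ there is a vector $h^P$, supported within $P$, that is orthogonal to $L$ but not to $z$. Set
$$y^P=\tfrac12(x^B+x^{B'})+s_Ph^P.$$
Choose the scalars $s_P$ so small that $y^P$ is positive on $P$, and so that the numbers $\langle z,y^P\rangle$ are distinct. Each $y^P$ agrees with the old vectors on $L$.

Match the $\lfloor p/2\rfloor$ pairs of smallest value with the $\lfloor p/2\rfloor$ pairs of largest value. Fix a number $\theta$ strictly between these two groups of values. If $P$ is matched with $P'$, some convex combination of $y^P$ and $y^{P'}$, with both coefficients positive, has inner product $\theta$ with $z$. Make $P\cup P'$ a new bundle with this vector.

Let $S_1$ be the union of the new bundles. We have a derived bundle system for $L_1|_{S_1}$, a space of dimension $\dim L+1$. Its size is $\lfloor p/2\rfloor\ge M/(8r)$. Applying the induction hypothesis to $L_1|_{S_1}\subseteq L^+|_{S_1}$ finishes the proof. ■

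The second tool supplies the short list of answers for the minimum cut bound.

**Lemma 7** *Let $C\subseteq\mathbb R^k$ be nonempty, compact and convex, and let $0<\eta<1$. There is a set of at most $(4/\eta)^k$ points that meets $(1-\eta)p+\eta C$ for every $p\in C$.*

**Proof** Passing to the affine hull, assume that $C$ has full dimension. Dimension zero is trivial. We have
$$\int \operatorname{vol}\big(C\cap(y-C)\big)\,dy=\operatorname{vol}(C)^2,$$
and the integrand vanishes outside $2C$. So for some $y$ it is at least $2^{-k}\operatorname{vol}(C)$. Move the origin to $y/2$, which does not affect the statement. Then $C_0=C\cap(-C)$ is symmetric and convex, with volume at least $2^{-k}\operatorname{vol}(C)$.

Choose a maximal set $Z\subseteq(1-\eta)C$ for which the sets $z+\frac\eta2C_0$, $z\in Z$, are disjoint. They all lie in $C$, so comparing volumes gives $|Z|\le(4/\eta)^k$.

For $p\in C$, maximality implies that $(1-\eta)p+\frac\eta2C_0$ meets some $z+\frac\eta2C_0$. Hence $z\in(1-\eta)p+\eta C_0\subseteq(1-\eta)p+\eta C$. ■

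The last tool is coin weighing when the number of nonzero entries is unknown.

**Lemma 8** *(Follows from Bshouty and Mazzawi, 2011.) There is a deterministic algorithm* Recover *that reconstructs $x\in\mathbb R_{\ge0}^\nu$ from $O(k+\sqrt\nu)$ subset sums in $O(\log 2\nu)$ rounds, where $k$ is the unknown number of nonzero entries.*

**Proof** See Appendix A. ■

## 3. Main Lower Bound

Let $m=\lfloor n/2\rfloor$ and $N=\lceil n/2\rceil$. We use bipartite graphs given by non-negative $m\times N$ matrices $W$. A SUM query returns $\langle g,W\rangle$ for a zero-one matrix $g$. We write $g_i$ for row $i$ of $g$, and $\mathcal V_t$ for the span of the queries in the first $t$ rounds.

After round $t$, the adversary holds for every row $i$ a set $S_i^t\subseteq[N]$ and a bundle system on it for the space
$$L_i^t=\big\{g_i|_{S_i^t}\;:\;g\in\mathcal V_t,\ \ g_j|_{S_j^t}=0\text{ for all }j<i\big\}. \tag{1}$$
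Let $\bar x_i^t$ be the average of the vectors of this system. Its support is $S_i^t$. Initially $S_i^0=[N]$ and $L_i^0=\{0\}$, and the bundles are singletons with unit vectors.

We first show that bundles can be chosen independently in the different rows while all answers stay exactly the same. Let $W=W(\varepsilon)$ be a matrix defined for all sufficiently small $\varepsilon>0$. Say that $W$ *follows* the non-negative vectors $y_1,\dots,y_m$ if, for every $i$, the row $W_i$ has the same support as $y_i$ and
$$W_i=\varepsilon^i\big(y_i+O(\varepsilon)\big).$$
The hidden constants may depend on everything except $\varepsilon$. Such a matrix is non-negative for small $\varepsilon$.

**Lemma 9** *Fix the adversary's state after round $t$.*

*(a) $\sum_i\dim L_i^t\le\dim\mathcal V_t$.*

*(b) Suppose $W$ follows $\bar x_1^t,\dots,\bar x_m^t$. For each $i$, let $y_i\ge0$ agree with $\bar x_i^t$ on $L_i^t$, and let its support be a nonempty union of bundles of row $i$. Then some $W'$ follows $y_1,\dots,y_m$ and agrees with $W$ on $\mathcal V_t$.*

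**Proof** We omit the superscript $t$ and put $d_i=\dim L_i$. For each $i$, choose $g^{i,1},\dots,g^{i,d_i}\in\mathcal V_t$ that vanish on $S_j$ in every row $j<i$ and whose $i$th rows restrict to a basis of $L_i$. By this triangular structure, all the chosen matrices are linearly independent. This proves (a).

Eliminating one row at a time shows that every $g\in\mathcal V_t$ coincides on $\bigcup_i\{i\}\times S_i$ with a linear combination of the chosen matrices. For (b), it therefore suffices to preserve the value of each $g^{i,b}$.

By condition (ii), the rows $g_i^{i,1},\dots,g_i^{i,d_i}$ remain independent on the support of $y_i$. So there are vectors $h^{i,a}$, supported within that set, such that $\langle g_i^{i,b},h^{i,a}\rangle$ is $1$ for $a=b$ and $0$ otherwise. We seek $W'$ of the form
$$W_i'=\varepsilon^i\Big(y_i+\sum_a c_{i,a}h^{i,a}\Big).$$

Divide the equation $\langle g^{i,b},W'-W\rangle=0$ by $\varepsilon^i$. The rows before $i$ contribute nothing, and $\langle g_i^{i,b},y_i-\bar x_i\rangle=0$. The equation becomes
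$$c_{i,b}+\sum_{j>i}\varepsilon^{j-i}\sum_a\langle g_j^{i,b},h^{j,a}\rangle\,c_{j,a}=O(\varepsilon),$$
where the right side does not involve $c$. This system has matrix $I+O(\varepsilon)$, so it has a solution $c=O(\varepsilon)$. For small $\varepsilon$, each $W'_i$ is then positive on the support of $y_i$ and zero elsewhere. ■

The adversary starts from the matrix with rows $W^0_i=\varepsilon^i\bar x_i^0$ and handles each round as follows.

**Algorithm 1** AnswerRound

*Input:* the state after round $t-1$ and the queries of round $t$.

1. For $i=1,\dots,m$, in this order:
   - Let $L^+=\{g_i|_{S_i^{t-1}}: g\in\mathcal V_t,\ g_j|_{S_j^t}=0\text{ for all }j<i\}$.
   - Apply Lemma 6 to $L_i^{t-1}\subseteq L^+$ to obtain $S_i^t$ and the new bundle system.
2. Apply Lemma 9(b) to the old state, with $W=W^{t-1}$ and $y_i=\bar x_i^t$. Call the result $W^t$.
3. Answer the queries of round $t$ according to $W^t$.

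**Proof of Theorem 1** We check that the adversary is well defined and then count dimensions.

*The steps are valid.* The inclusion $L_i^{t-1}\subseteq L^+$ holds because $\mathcal V_{t-1}\subseteq\mathcal V_t$ and $S_j^t\subseteq S_j^{t-1}$. The new system is a bundle system for $L^+|_{S_i^t}$, which is the space in (1). It is derived from the old system, so $\bar x_i^t$ meets the requirements of Lemma 9(b). Thus $W^t$ follows the new averages and is consistent with all earlier answers.

*One $\varepsilon$ suffices.* Fix all choices in the two lemmas as functions of the sequence of query batches, independently of $\varepsilon$. There are finitely many SUM queries, and hence finitely many sequences of $r$ batches. For each sequence there are finitely many ways to select one final bundle per row.

We can therefore fix $\varepsilon$ in advance, so small that Lemma 9(b) produces a non-negative matrix with the stated supports in every round of every sequence, and for every final selection.

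*Every row ends with one bundle.* Suppose row $i$ has two bundles $B$ and $B'$ after round $r$. Select one bundle in every other row, and apply Lemma 9(b) once with $y_i=x^B$ and once with $y_i=x^{B'}$. We get two graphs consistent with all the answers. The neighborhood of vertex $i$ is $B$ in one and $B'$ in the other.

A spanning forest must contain an edge at $i$, and $B\cap B'=\emptyset$. So the algorithm's output is wrong for one of the two graphs.

*Counting.* Let $d_i=\dim L_i^r$. Multiplying the bounds of Lemma 6 over all rounds gives
$$1\ \ge\ \left(1-\frac1r\right)^r\frac N{(8r)^{d_i}}\ \ge\ \frac{n}{8\,(8r)^{d_i}}.$$
Hence $d_i\ge\log(n/8)/\log(8r)$ for every $i$. By Lemma 9(a), the algorithm makes at least $\sum_i d_i$ queries on the input $W^r$. ■

## 4. A Matching Algorithm

Fix an integer $B$ with $2\le B\le\sqrt n$, and put $\Lambda=\log n/\log B+\log\log n$. The main routine receives a list of disjoint vertex sets, called *units*.

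**Algorithm 2** Locate

*Input:* a list of $c$ units, and a set $R$ of vertices, each having an edge into some unit that does not contain it.

*Output:* one such unit for every $u\in R$.

1. If $c<16$ or $|R|^2<c$, run a binary search for every $u\in R$ in parallel, over the units not containing $u$, and return.
2. Let $b=\min\{B,\lfloor c^{1/4}\rfloor\}$. Split the list evenly into $b$ sublists, with unions $T_1,\dots,T_b$.
3. For $j=1,\dots,b$:
   - Let $R'$ be the set of unassigned vertices in $R\setminus T_j$.
   - Use Recover to learn $(\mathsf{CROSS}(\{u\},T_j))_{u\in R'}$.
   - Assign to sublist $j$ the vertices with a positive entry.
4. Assign each remaining $u$ to the sublist $j$ with $u\in T_j$.
5. Recurse in parallel on each sublist with its assigned vertices.

**Lemma 10** Locate *is correct and uses $O(|R|\Lambda+c)$ CUT queries in $O(B\log^2n)$ rounds.*

**Proof** A subset sum in step 3 is one CROSS query, since $R'$ is disjoint from $T_j$. A vertex assigned in that step satisfies the input condition for its sublist. A vertex left unassigned has no edge into any $T_j$ that does not contain it. It must therefore lie in some $T_j$, and its promised unit belongs to that sublist. This proves correctness.

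Each vertex contributes at most one positive entry during step 3. Also $b\le c^{1/4}\le\sqrt{|R|}$. By Lemma 8, step 3 costs $O(|R|+b\sqrt{|R|})=O(|R|)$ queries. Calls at the same depth have disjoint sets $R$, so each level of the recursion costs $O(|R|)$ in total.

A call that ends in step 1 costs $O(|R|\log 2c)=O(|R|+c)$, in terms of its own parameters. These calls have disjoint sets $R$ and disjoint lists, so the same bound holds for their total.

It remains to bound the depth. In step 2 we have $b\ge2$ and $c/b\ge8$, so
$$\lceil c/b\rceil\le \frac{9c}{8b}\le \frac c{\sqrt b}.$$
Either $b=B$, or $b=\lfloor c^{1/4}\rfloor\ge c^{1/8}$. Thus each level replaces $c$ by at most $c/\sqrt B$ or at most $c^{15/16}$. The depth is $O(\Lambda)=O(\log n)$, and each level takes $O(B\log n)$ rounds. ■

**Proof of Theorem 2** We follow Borůvka's scheme. Call a component of the current forest *open* if an edge leaves it, which one CUT query decides. In a phase with $t$ open components, each finds an outgoing edge. We add these edges, skipping any that would close a cycle. The number of open components at least halves. So there are $O(\log n)$ phases, and their values of $t$ sum to $O(n)$.

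*CUT queries.* Suppose $t>n/\log n$. Query the weight from every vertex to the outside of its component, and choose in each open component a representative for which this weight is positive. Run Locate on the representatives, with the open components as units. Then, for all open components $D$ in parallel, run Locate on the representatives assigned to $D$, with the single vertices of $D$ as units.

This finds the required edges with $O(t\Lambda+n)$ queries. There are $O(\log\log n)$ such phases, so together they cost $O(n\Lambda)$.

Once $t\le n/\log n$, each open component finds the two endpoints of an outgoing edge by two binary searches. These phases cost $O(n)$ queries in total.

*SUM queries.* Each open component starts with the list of all pairs leaving it. This list has positive weight and length at most $n^2$. In one level, every component splits its list evenly into $B$ parts. For $j=1,\dots,B$, we use Recover to learn the weights of the $j$th parts of the components that have not yet chosen a part. A component chooses its first part of positive weight as its new list.

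A pair occurs in at most two lists, so each subset sum takes at most two SUM queries. A level costs $O(t+B\sqrt t)$ queries, and after $O(\log n/\log B)$ levels every list is a single edge. Since $t$ decreases geometrically and $B\le\sqrt n$, the total is $O(n\log n/\log B)$.

*Rounds.* Both algorithms use $O(B\log^3n)$ rounds. Take $B=\lfloor r^{1/5}\rfloor$. Since $\log^3n\le r^{3/4}$, the number of rounds is $O(r^{19/20})$, which is at most $r$ for large $n$. Finally, $\log B=\Theta(\log r)$. ■

## 5. A Lower Bound for Minimum Cuts

We start with a general statement. The rank lower bound from communication complexity applies to real linear queries, provided the answer is stable under mixing.

**Lemma 11** *Let $\mathcal P$ be a compact convex subset of a Euclidean space, $\mathcal F\subseteq\mathcal P$ a finite nonempty set, $D$ a real matrix indexed by $\mathcal F\times\mathcal F$, and $0<\delta<1$. Suppose a deterministic $r$-round algorithm makes at most $q$ linear queries to $X+Y$ for all $X,Y\in\mathcal P$. Suppose also that it outputs $D(a,b)$ whenever $a,b\in\mathcal F$ and*
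$$X\in(1-\delta)a+\delta\mathcal P,\qquad Y\in(1-\delta)b+\delta\mathcal P.$$
*Then $\operatorname{rank}D\le(4r/\delta)^{2q}$.*

**Proof** Put $\eta=\delta/r$ and $\beta_t=(1-\eta)^t$. After round $t$, the adversary holds two compact convex sets $K_1,K_2\subseteq\mathcal P$, on each of which every query asked so far is constant. It also holds nonempty families $\mathcal F_1,\mathcal F_2\subseteq\mathcal F$. Every $a\in\mathcal F_s$, for $s\in\{1,2\}$, has a witness
$$X_{s,a}\in K_s\cap\big(\beta_ta+(1-\beta_t)\mathcal P\big). \tag{2}$$
Initially $K_s=\mathcal P$, $\mathcal F_s=\mathcal F$ and $X_{s,a}=a$.

Suppose the next round has $k$ queries, forming a linear map $Q$. Apply Lemma 7 to $Q(K_s)$, obtaining a set $Z_s$ of at most $(4/\eta)^k$ points. For every $a\in\mathcal F_s$ there is some $J\in K_s$ with
$$Q\big((1-\eta)X_{s,a}+\eta J\big)\in Z_s.$$
Replace the witness by this mixture. By convexity it satisfies (2) with $\beta_{t+1}$.

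Partition $\mathcal F_s$ according to the point of $Z_s$ that is attained. This cuts $D[\mathcal F_1,\mathcal F_2]$ into at most $(4/\eta)^{2k}$ blocks. Rank is subadditive, so some block keeps at least an $(\eta/4)^{2k}$ fraction of the rank. Restrict the families to that block, and let $z_1,z_2$ be its two points. Replace $K_s$ by $K_s\cap Q^{-1}(z_s)$ and answer $z_1+z_2$.

After $r$ rounds, every input $X_{1,a}+X_{2,b}$ produces the same transcript. Since $\beta_r\ge1-\delta$ and $a\in\mathcal P$, each witness $X_{s,a}$ lies in $(1-\delta)a+\delta\mathcal P$. Correctness now forces $D[\mathcal F_1,\mathcal F_2]$ to be constant. Its rank is thus at most one, and it is at least $(\eta/4)^{2q}\operatorname{rank}D$. ■

We apply the lemma to matchings in a fixed graph without short cycles.

**Proposition 12** *For all integers $m\ge8$ and $\ell\ge4$, there is a bipartite graph $H$ with $m$ vertices on each side, no cycle of length at most $\ell$, and at least $(m/2)^{\lfloor m/8\rfloor/\ell}$ matchings.*

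**Proof** See Appendix B. ■

**Proof of Theorem 3** Let $m=\lfloor(n-1)/2\rfloor$, $\ell=\lceil4\alpha\rceil$ and $\delta=1/(4\ell)$. Take $H$ from Proposition 12, and put
$$\mathcal P=\Big\{X\in\mathbb R_{\ge0}^{E(H)}:\ \sum_{e\ni v}X_e\le1\text{ for every }v\Big\}.$$
Let $\mathcal F$ consist of all matchings of $H$, including the empty one, identified with their indicator vectors. Let $D(a,b)=1$ if $a$ and $b$ share no edge, and $D(a,b)=0$ otherwise.

*The matrix has full rank.* Inclusion–exclusion gives
$$D(a,b)=\sum_{u\subseteq a\cap b}(-1)^{|u|}.$$
Subsets of matchings are matchings, so $D=U\Delta U^{\mathsf T}$. Here $U(a,u)$ indicates $u\subseteq a$, and $\Delta$ is diagonal with entries $(-1)^{|u|}$. When the matchings are ordered by size, $U$ is triangular with unit diagonal. Hence $\operatorname{rank}D=|\mathcal F|$.

*The graph.* For $X,Y\in\mathcal P$, give each edge $e$ of $H$ the weight $X_e+Y_e$. Add a hub vertex, and join it to every vertex $v$ of $H$ with weight
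$$\frac1\ell+2-\sum_{e\ni v}(X_e+Y_e)\ \ge\ \frac1\ell.$$
Every vertex of $H$ now has weighted degree $2+1/\ell$. If one of the $n$ vertices is left over, attach it to the hub with weight one. Call the graph $G$. Its weights are affine functions of $X+Y$, so a linear query to $G$ takes one linear query to $X+Y$.

Now let $X\in(1-\delta)a+\delta\mathcal P$ and $Y\in(1-\delta)b+\delta\mathcal P$.

*Intersecting matchings.* If $a$ and $b$ share an edge, its weight is at least $2-2\delta$. The cut around its two endpoints gives
$$\lambda(G)\le 2\Big(2+\frac1\ell\Big)-2(2-2\delta)=\frac3\ell<\frac1\alpha.$$

*Disjoint matchings.* Otherwise every edge of $H$ has weight at most $1+\delta$. Consider a nonempty set $S$ avoiding the hub. If $S$ contains the leftover vertex, or at least $\ell$ vertices of $H$, then its edges to the hub have total weight at least one.

In the remaining case $S$ induces a forest in $H$, with at most $|S|-1$ edges. Therefore
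$$\mathsf{CUT}(S)\ge2|S|-2(1+\delta)(|S|-1)\ge2-2\delta\ell>1.$$
So $\lambda(G)\ge1$.

An estimate in $[\lambda(G),\alpha\lambda(G)]$ is thus below one exactly when the matchings intersect. Lemma 11 and Proposition 12 give
$$q\ \ge\ \frac{\log|\mathcal F|}{2\log(16\ell r)}\ \ge\ \frac{\lfloor m/8\rfloor\log(m/2)}{2\ell\log(16\ell r)}.$$
Since $\ell\le5\alpha$, this is the claimed bound. ■

## 6. Concluding Thoughts

We proved that deterministic algorithms for spanning forests and constant-factor minimum cut estimation in weighted graphs need $\Omega(n\log n/\log r)$ CUT queries in $r$ rounds. For spanning forests this is tight when $\log^4n\le r\le n^{1/\log\log n}$.

The main question we leave is whether a superlinear bound holds with unlimited adaptivity. For spanning forests, Theorem 2 gives $O(n)$ SUM queries in polynomially many rounds. Such a bound would therefore have to use more about cuts than their zero-one coefficients.

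For minimum cuts we know of no similar obstacle. The factor $\log r$ in Lemma 11 arises because every round perturbs the whole graph, even when its queries concern only a few vertices. Confining the perturbation to those vertices, while preserving all earlier answers, is a possible route to removing the round restriction.

We also do not know whether the bound of Theorem 1 holds for polynomially bounded integer weights, or for deciding connectivity without producing a forest.

## Appendix A. Proof of Lemma 8

Bshouty and Mazzawi (2011) prove the following. For every prime $p$ and integers $2\le s\le N$, there is a zero-one matrix with $N$ columns and
$$O\!\left(s+\frac{s\log(N/s)}{\log\min\{s,p\}}\right)$$
rows in which every $s$ columns are linearly independent over $\mathbb Z_p$, and hence over $\mathbb R$.

For $\sigma\ge2$, take $N=\sigma^2$, $s=2\sigma$ and $p\ge s$. This gives a matrix $A_\sigma$ with $O(\sigma)$ rows that is injective on vectors with at most $\sigma$ nonzero entries.

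Recover starts with $\sigma=\max\{2,\lceil\sqrt\nu\rceil\}$. It pads $x$ with zeros and queries $A_\sigma x$ in one round. If some $x'$ with at most $\sigma$ nonzero entries has $A_\sigma x'=A_\sigma x$, it queries the sum of $x$ outside the support of $x'$. If that sum is zero, non-negativity shows that $x$ also has at most $\sigma$ nonzero entries. Then $x=x'$, and the algorithm stops. In all other cases it doubles $\sigma$ and repeats.

It stops at the latest when $\sigma\ge k$. The query counts form a geometric series with sum $O(k+\sqrt\nu)$, and there are $O(\log2\nu)$ rounds. ■

## Appendix B. Proof of Proposition 12

We use the classical greedy construction of graphs of large girth. Let $d=\lfloor(m/2)^{1/\ell}\rfloor\ge1$. On two fixed sides of size $m$, take an edge-maximal bipartite graph $H$ with maximum degree at most $d$ and no cycle of length at most $\ell$.

We claim that $H$ has at least $md/2$ edges. This is clear if every left vertex has degree $d$. Otherwise take a left vertex $u$ of smaller degree. By maximality, every right vertex of degree below $d$ is within distance $\ell-1$ of $u$. At most $d^\ell\le m/2$ vertices are that close to $u$. So at least $m/2$ right vertices have degree $d$, which proves the claim.

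Now choose $k=\lfloor m/8\rfloor$ disjoint edges one at a time. Each chosen edge excludes at most $2d$ edges, so every step has at least $md/2-2dk\ge md/4$ choices. The number of matchings is therefore at least
$$\frac{(md/4)^k}{k!}\ \ge\ \Big(\frac{md}{4k}\Big)^k\ \ge\ (2d)^k\ \ge\ (m/2)^{k/\ell}.\qquad ■$$
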